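\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Ind}{\mathcal I}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\one}{\mathbf 1}
\newcommand{\indic}{\mathbf I}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\cinv}{c^{\mathrm{inv}}}

\title{The number of Pareto eigenvalues that can be prescribed for a real matrix of large order $n$ is $n^2-n+1$}
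\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The Pareto spectrum of a real square matrix $A$ consists of the real numbers $\lambda$ such that
$$
0\leq x\perp Ax-\lambda x\geq0
$$
has a nonzero solution. The inverse Pareto eigenvalue problem asks for a matrix of order $n$ whose Pareto spectrum contains $p$ given numbers. For $n\geq2000$, we prove that this problem is solvable for all data if and only if $p\leq n^2-n+1$. The matrices that we construct have positive off-diagonal entries, and no assumption is made on the spacing of the data. The proof combines a rigid weighting of the complete digraph with the Poincar\'e-Miranda theorem. We also prescribe the whole spectrum. For every $n\geq1$, each nonempty set of at most $n^2-n+1$ real numbers is the Pareto spectrum of a matrix of order $n+5$. If the set has odd cardinality, every value can be given a unique and regular production. This is the converse of a parity theorem of Adly, in an order that is within five of the best possible.
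\end{abstract}

\section{Introduction}
\label{sec:introduction}

The Pareto spectrum $\Pi(A)$ of a matrix $A\in\R^{n\times n}$ is the set of real numbers $\lambda$ for which the system
$$
x\geq0,
\qquad
Ax-\lambda x\geq0,
\qquad
\langle x,Ax-\lambda x\rangle=0
$$
has a solution $x\neq0$. This set is finite and nonempty \cite{Seeger1999}. Its largest possible cardinality is the Pareto capacity $c_n$. One has $c_1=1$, $c_2=3$ and $c_3=9$ \cite{BaillonSeeger2021}, and Adly recently proved that $c_4=23$ \cite{Adly2026}. In general, $c_n\geq3(2^{n-1}-1)$ \cite{SeegerVicente2011}.

The capacity measures how large a Pareto spectrum can be, but it does not say which sets occur. Given a finite set $\Lambda\subset\R$, the inverse Pareto eigenvalue problem asks for a matrix $A$ of order $n$ with $\Lambda\subseteq\Pi(A)$. We define the inverse Pareto capacity by
$$
\cinv_n:=\max\bigl\{p:\text{every set of $p$ real numbers lies in $\Pi(A)$ for some }A\in\R^{n\times n}\bigr\}.
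$$
Replacing ``every set'' by ``some set'' gives back $c_n$.

The inverse problem was introduced by Gajardo and Seeger \cite{GajardoSeeger2012}. Numerical methods were developed by the same authors \cite{GajardoSeeger2013}, who assume $p\leq n^2$ in order to avoid overdetermination, and by Adly and Le \cite{AdlyLe2023}. As far as we know, the bounds available from this literature are
$$
\frac{n(n+1)}2\leq\cinv_n\leq n^2.
$$
For the lower bound, one places the $n$ smallest values on the diagonal of a symmetric matrix and obtains one more value from each principal submatrix of order two. The upper bound counts the entries of the matrix.

Our main result determines $\cinv_n$ in every large order.

\begin{theorem}
\label{thm:main}
For every $n\geq2000$,
$$
\cinv_n=n^2-n+1.
$$
More precisely, the following assertions hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $n\geq2000$, every set of $n^2-n+1$ real numbers is contained in the Pareto spectrum of a matrix of order $n$ with positive off-diagonal entries.
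\item For every $n\geq1$, almost no set of $n^2-n+2$ real numbers is contained in the Pareto spectrum of a real matrix of order $n$.
\end{enumerate}
\end{theorem}

Assertion (ii) follows quickly from the classical count of independent principal minors \cite{Stouffer1924}. The substance of the theorem is (i). There the number of equations equals the number of effective parameters, and the equations must be solved for all data, including data clustered at many different scales.

One can also ask for the equality $\Pi(A)=\Lambda$. Call a matrix nondegenerate if each of its Pareto eigenvalues is produced by exactly one support and this production is regular (Definition~\ref{def:production}). A central step in the proof of $c_4=23$ is Adly's parity theorem: in every order, a nondegenerate matrix has an odd number of Pareto eigenvalues \cite[Theorem~3.2]{Adly2026}. Our second result shows that parity is the only restriction, and that at most five further rows and columns are needed to control the whole spectrum.

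\begin{theorem}
\label{thm:exact}
Let $n\geq1$ and let $\Lambda\subset\R$ satisfy $1\leq|\Lambda|\leq n^2-n+1$. There is a real matrix $A$ of order $n+5$ such that
$$
\Pi(A)=\Lambda.
$$
The matrix can be chosen nondegenerate if and only if $|\Lambda|$ is odd.
\end{theorem}

By Theorem~\ref{thm:main}(ii), the least order in which every set of $p$ numbers is a Pareto spectrum is at least $\lceil\frac12+\sqrt{p-3/4}\,\rceil$. Theorem~\ref{thm:exact} shows that it exceeds this number by at most five.

The proof of Theorem~\ref{thm:main}(i) has three steps. First, we weight the arcs of the complete digraph so that every cycle of length two is negative and the triangles of weight zero have rank $n^2-2n$. Used as exponents, with a large factor $\theta$, these weights give independent control of $n^2-2n$ Perron roots. The diagonal provides $n$ more values.

Second, the last value has to be obtained from $\theta$ itself, so $\theta$ can no longer be sent to infinity. We build into the weights a support of size five with two cycles of very small negative weight. We then distribute the data among the triangles according to the signs in an approximate linear relation. As a result, the last equation can be solved with $\theta$ still large, whatever the spacing of the data.

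Third, the Poincar\'e-Miranda theorem solves all the equations at once.

Some of the tools are standard. The description of Perron roots by dominant cycles belongs to max-algebra \cite{AkianBapatGaubert1998}, the random tournament argument is due to Erd\H{o}s \cite{Erdos1963}, and the choice of a basis of maximal volume is the device behind Auerbach's lemma.

Section~\ref{sec:supports} collects the facts on supports and Perron roots and proves the upper bound. Section~\ref{sec:weight} constructs the weights, and Section~\ref{sec:prescribing} uses them to prescribe $n^2-n+1$ values. Section~\ref{sec:whole}, which is independent of these two sections, treats the whole spectrum. The two theorems are deduced in Section~\ref{sec:proofs}.

\section{Supports, Perron roots, and principal minors}
\label{sec:supports}

We use the notation of \cite{Adly2026}. A support is a nonempty subset $J$ of $\Ind_n:=\{1,\ldots,n\}$. Its complement is $J^{\mathrm c}$, the principal submatrix on $J$ is $A_J$, and $A_{J^{\mathrm c},J}$ has rows in $J^{\mathrm c}$ and columns in $J$. We put $d_i:=a_{ii}$. The all-ones vector is $\one$, and $\indic_{\{\mathcal E\}}$ is the indicator of a statement $\mathcal E$. A Pareto eigenpair $(\lambda,x)$ is normalized if $\one^\top x=1$.

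\subsection{Support productions and regularity}

We begin with the terminology attached to supports.

\begin{definition}
\label{def:production}
A support $J$ produces $\lambda$ if
$$
A_Ju=\lambda u,
\qquad
u>0,
\qquad
A_{J^{\mathrm c},J}u\geq0
$$
for some $u$. The production is regular if $\lambda$ is an algebraically simple eigenvalue of $A_J$ and every coordinate of the slack $A_{J^{\mathrm c},J}u$ is positive.
\end{definition}

The Pareto eigenvectors with support $J$ are these vectors $u$, extended by zero \cite[Theorem~4.1]{Seeger1999}. For $a>0$ and $b\in\R$, we have $\Pi(aA+b\Id)=a\Pi(A)+b$, and this change preserves nondegeneracy.

Regular productions are stable and locally unique.

\begin{lemma}
\label{lem:stability}
Let $(\lambda,x)$ be a normalized Pareto eigenpair of $A$ given by a regular production on $J$. There is a neighborhood of $(\lambda,x)$ in which every matrix close enough to $A$ has exactly one normalized Pareto eigenpair. This eigenpair is given by a regular production on $J$.
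\end{lemma}

\begin{proof}
Existence and regularity are known; see \cite[Proposition~3]{BaillonSeeger2020} or \cite[Proposition~2.7]{Adly2026}. A nearby eigenpair has positive coordinates on $J$ and positive slack outside $J$, so its support is $J$. It is unique because $\lambda$ is a simple eigenvalue of $A_J$.
\end{proof}

\subsection{Perron roots and cycles}

Suppose that all off-diagonal entries of $A$ are positive, and let $\rho_J(A)$ be the largest real eigenvalue of $A_J$. Apply the Perron-Frobenius theorem \cite[Chapter~8]{HornJohnson2013} after a scalar shift. The eigenvalue $\rho_J(A)$ is simple, depends continuously on $A$, and has positive left and right eigenvectors. No other eigenvalue of $A_J$ has a positive eigenvector, and $(\lambda\Id-A_J)^{-1}$ has positive entries for $\lambda>\rho_J(A)$. In particular, each support $J$ produces exactly one value, namely $\rho_J(A)$, and it does so regularly.

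An arc is an ordered pair $ij$ of distinct indices. A cycle $C=(i_1,\ldots,i_k)$ consists of $k\geq2$ distinct indices, up to rotation, and has the arcs $i_1i_2,\ldots,i_ki_1$. A triangle is a cycle of length three. We also write $C$ for the set of vertices of $C$. For $\mu>\max_id_i$, the gain of $C$ at $\mu$ is
$$
\pi_C(\mu):=\prod_{ij\text{ arc of }C}\frac{a_{ij}}{\mu-d_i}.
$$

Gains tell on which side of $\mu$ a Perron root lies.

\begin{lemma}
\label{lem:cycle-test}
Let $A$ have positive off-diagonal entries and let $\mu>\max_id_i$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If the gains at $\mu$ of all cycles in $J$ have sum less than $1$, then $\rho_J(A)<\mu$.
\item If some distinct cycles in $J$ have a common vertex and their gains at $\mu$ have sum at least $1$, then $\rho_J(A)\geq\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda\geq\mu$, and let $E_k$ be the sum of $\pi_{C_1}(\lambda)\cdots\pi_{C_k}(\lambda)$ over all sets of $k$ pairwise disjoint cycles in $J$. Expanding the determinant gives
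$$
\det(\lambda\Id-A_J)=(1-E_1+E_2-E_3+\cdots)\prod_{i\in J}(\lambda-d_i).
$$
Under the hypothesis of (i), we have $E_1<1$ and $E_{k+1}\leq E_1E_k\leq E_k$. The determinant is then positive for all $\lambda\geq\mu$, which proves (i).

For (ii), suppose that $\rho:=\rho_J(A)<\mu$, and let $u>0$ be an eigenvector for $\rho$. The numbers
$$
p_{ij}:=\frac{a_{ij}u_j}{(\mu-d_i)u_i}
\qquad(i,j\in J,\ i\neq j)
$$
have row sums $(\rho-d_i)/(\mu-d_i)<1$. They are the transition probabilities of a killed Markov chain. Start this chain at the common vertex. The gain of a cycle through this vertex is the probability that the chain begins by running around that cycle. These events are disjoint, and each requires survival at the first step. The sum of the gains is therefore less than $1$, a contradiction.
\end{proof}

\subsection{The upper bound and the first orders}

Diagonal similarity removes $n-1$ of the $n^2$ parameters.

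\begin{proposition}
\label{prop:upper}
The Pareto spectrum of a real matrix of order $n$ never contains $n^2-n+2$ numbers that are algebraically independent over $\Q$.
\end{proposition}

\begin{proof}
Let $X=(X_{ij})$ be a matrix of indeterminates and put $D:=\operatorname{diag}(1,X_{12},\ldots,X_{1n})$. The matrix $DXD^{-1}$ has the same principal minors as $X$, and $n-1$ of its entries equal $1$. Hence any $n^2-n+2$ principal minors of $X$ satisfy a nonzero polynomial relation over $\Q$. This relation remains valid when $X$ is replaced by a real matrix $A$. The field generated by the principal minors of $A$ thus has transcendence degree at most $n^2-n+1$. Every Pareto eigenvalue is an eigenvalue of some $A_J$, so it is algebraic over this field.
\end{proof}

The bound is attained in the first three orders. This fact is not used later.

\begin{proposition}
\label{prop:small}
For $n\leq3$, one has $\cinv_n=n^2-n+1$.
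\end{proposition}

\begin{proof}
For $n\leq2$, the upper bound equals $n(n+1)/2$. Let $n=3$ and $\lambda_1<\cdots<\lambda_7$. Put
$$
d_1:=\lambda_1+\lambda_2-\lambda_3,\qquad d_2:=\lambda_3,\qquad d_3:=\lambda_4,
$$
$$
a:=(\lambda_1-d_1)(\lambda_1-d_2)<0,\quad
b:=(\lambda_5-d_2)(\lambda_5-d_3)>0,\quad
c:=(\lambda_6-d_1)(\lambda_6-d_3)>0,
$$
and consider, for $t>0$,
$$
A=\begin{pmatrix}d_1&t&c\\a/t&d_2&b\\1&1&d_3\end{pmatrix},
\qquad
\chi_J(\lambda):=\det(\lambda\Id-A_J).
$$
The support $12$ produces $\lambda_1$ and $\lambda_2$ through $(t,\lambda_k-d_1)^\top$. The supports $2$, $3$ and $23$ produce $\lambda_3$, $\lambda_4$ and $\lambda_5$. The polynomial $\chi_{123}$ depends on $t$ only through the term $-(bt+ac/t)$, which takes all real values. Choose $t$ such that $\chi_{123}(\lambda_7)=0$. Since $\chi_{123}'=\chi_{12}+\chi_{13}+\chi_{23}$ is positive on $[\lambda_6,\infty)$, we have $\chi_{123}(\lambda_6)<0$.

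For $\lambda\geq\lambda_6$, the vector $u(\lambda):=\adj(\lambda\Id-A_{\{1,3\}})(t,1)^\top$ is positive, and
$$
\chi_{123}(\lambda)=(\lambda-d_2)\chi_{13}(\lambda)-(a/t,\,b)\,u(\lambda).
$$
Hence $13$ produces $\lambda_6$ through $u(\lambda_6)$, with slack $-\chi_{123}(\lambda_6)>0$. Inserting the middle coordinate $\chi_{13}(\lambda_7)>0$ into $u(\lambda_7)$ gives a positive eigenvector of $A$ for $\lambda_7$.
\end{proof}

\section{A rigid weight on the complete digraph}
\label{sec:weight}

Throughout Sections~\ref{sec:weight} and~\ref{sec:prescribing}, we assume that $n\geq2000$.

A weight is a family $h=(h_e)$ of real numbers indexed by the $n(n-1)$ arcs. We put $\|h\|:=\max_e|h_e|$, and $h(C)$ denotes the sum of $h_e$ over the arcs of a cycle $C$. A gradient is a weight of the form $(\nabla g)_{ij}=g_j-g_i$ with $g\in\R^n$. Gradients vanish on all cycles and form a space of dimension $n-1$. Set
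$$
J_0:=\{1,2,3,4,5\},
\qquad
C_0:=(1,2,3,4),
\qquad
C_0':=(1,2,3,5).
$$

The exponents of our matrices are given by the following proposition.

\begin{proposition}
\label{prop:weight}
There are a weight $\omega$ and a number $\eta\in(0,n^{-10}]$ with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\omega_{ij}+\omega_{ji}\leq-1$ for all $i\neq j$.
\item $\omega(C)<0$ for every cycle $C$ in $J_0$, and $\omega(C_0)=\omega(C_0')=-\eta$.
\item Call a triangle $T$ null if $\omega(T)=0$. If a weight $h$ satisfies $|h(T)|\leq1$ for every null triangle, then
$$
\|h-c\,\omega-\nabla g\|\leq500
$$
for some $c\in\R$ and $g\in\R^n$.
\end{enumerate}
\end{proposition}

\subsection{Construction of the weight}

Let $\ell$ be the least odd integer with $2^\ell\geq n^{10}$, and put
$$
\eta:=2^{-\ell},
\qquad
\varepsilon_t:=(-1/2)^t\quad(0\leq t\leq\ell).
$$
Choose pairwise vertex-disjoint arcs $e_0,\ldots,e_\ell$ and $\ell$ further vertices $z_1,\ldots,z_\ell$, all avoiding $1,4,5$, so that $e_\ell$ is the arc from $2$ to $3$. Let $U$ consist of all these vertices together with $1,4,5$, and put $W:=\Ind_n\setminus U$. Then
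$$
|U|=3\ell+5\leq30\log_2n+11\leq n/4.
$$

Inside $U$, we use a chain of pentagons, each of which halves a weight. For $1\leq t\leq\ell$, the pentagon number $t$ has vertices $v_1,\ldots,v_5$, indexed modulo $5$ and defined by
$$
v_1=z_t,
\qquad
v_2v_5=e_{t-1},
\qquad
v_3v_4=e_t.
$$
Its sides are the arcs $x_q:=v_qv_{q+1}$, and its chords are the arcs $y_q:=v_{q+2}v_q$. In particular, $x_3=e_t$ and $y_5=e_{t-1}$. Put
$$
\omega_{x_1}=\omega_{x_3}=\omega_{x_5}:=\varepsilon_t,
\qquad
\omega_{x_2}=\omega_{x_4}:=-1-\varepsilon_t,
$$
$$
\omega_{y_1}=\omega_{y_2}=\omega_{y_3}=\omega_{y_4}:=1,
\qquad
\omega_{y_5}:=\varepsilon_{t-1}=-2\varepsilon_t.
$$
The triangle $\Delta_q:=(v_q,v_{q+1},v_{q+2})$ has the arcs $x_q,x_{q+1},y_q$, so all five triangles $\Delta_q$ are null. Consecutive pentagons share only the two ends of an arc $e_t$, to which both give the weight $\varepsilon_t$. Nonconsecutive pentagons are disjoint. The definition is therefore consistent, and
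$$
\omega_{e_0}=1,
\qquad
\omega_{23}=-\eta.
$$
Put also $\omega_{12}=\omega_{34}=\omega_{35}:=1$. Give the weight $-2$ to every other arc with both ends in $U$.

The remaining arcs are weighted by means of a tournament. We write $i\to j$ when the pair $\{i,j\}$ is oriented from $i$ to $j$.

\begin{lemma}
\label{lem:tournament}
There is a tournament on $\Ind_n$ such that, for all disjoint $X,Y\subseteq\Ind_n$ with $|X|+|Y|\leq5$, some $r\in W\setminus(X\cup Y)$ satisfies $x\to r$ for all $x\in X$ and $r\to y$ for all $y\in Y$.
\end{lemma}

\begin{proof}
It is enough to treat $|X|+|Y|=5$. Orient the pairs independently and uniformly at random. There are $2^5\binom n5\leq n^5$ choices of $(X,Y)$. For each of them, at least $3n/4-5$ candidates $r$ succeed independently, each with probability $1/32$. The probability that some choice fails is at most
$$
n^5\exp\Bigl(-\frac{3n/4-5}{32}\Bigr),
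$$
which is less than $1$ for $n\geq2000$.
\end{proof}

Fix such a tournament. A pair or an arc is called ordinary if at least one of its ends lies in $W$. For an ordinary pair with $i\to j$, put
$$
\omega_{ij}:=1,
\qquad
\omega_{ji}:=-2.
$$
Thus $(i,j,k)$ is null whenever its three pairs are ordinary and $i\to j$, $j\to k$, $i\to k$.

\subsection{Rigidity}

We now verify the three properties.

\begin{proof}[Proof of Proposition~\ref{prop:weight}]
On every pair, one arc has weight $-2$ and the other has weight at most $1$. This gives (a).

The only arcs in $J_0$ with a weight different from $-2$ are $12$, $23$, $34$ and $35$. They contain no cycle, so every cycle in $J_0$ has an arc of weight $-2$. A cycle with at most one arc of weight $1$ is therefore negative. Any other cycle contains $12$ and exactly one of $34,35$. It leaves $2$ by a negative arc, and it leaves $4$ or $5$ by an arc of weight $-2$, so it is negative too. Finally, $C_0$ and $C_0'$ have weight $1-\eta+1-2=-\eta$. This gives (b).

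Let $h$ be as in (c). Subtracting a multiple of $\omega$ or a gradient from $h$ does not change its values on null triangles. Put $\sigma_{ij}:=h_{ij}+h_{ji}$.

\smallskip
\noindent\emph{Step 1: ordinary cycles of length two.}
For distinct $i,j,k,r$, we have the identity
\begin{equation}
\label{eq:quadruple}
h(i,j,r)+h(j,k,r)-h(i,k,r)-h(i,j,k)=\sigma_{jr}-\sigma_{ik}.
\end{equation}
Take two disjoint ordinary pairs, with $i\to k$ and $i'\to k'$. By Lemma~\ref{lem:tournament}, choose $j\in W$ with $i,i'\to j\to k,k'$, and then $r\in W$ with $i,i',j,k,k'\to r$. The four triangles in \eqref{eq:quadruple} are null, so $|\sigma_{jr}-\sigma_{ik}|\leq4$. The same holds for $i',k'$, and hence $|\sigma_{ik}-\sigma_{i'k'}|\leq8$. Any two ordinary pairs are disjoint from a third one. The values of $\sigma$ on ordinary pairs thus lie in an interval of length $16$. Since $\omega_{ij}+\omega_{ji}=-1$ on these pairs, we may subtract a multiple of $\omega$ and assume that
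$$
|\sigma_{ij}|\leq8\qquad\text{for every ordinary pair.}
$$

\smallskip
\noindent\emph{Step 2: ordinary arcs.}
Let $T$ be any triangle whose three pairs are ordinary. Choose $r\in W$ such that $i\to r$ for all $i\in T$. If $i,j\in T$ and $i\to j$, then $(i,j,r)$ is null, and
$$
|h_{ij}+h_{jr}-h_{ir}|=|h(i,j,r)-\sigma_{ir}|\leq9.
$$
If instead $j\to i$, this estimate with $i,j$ exchanged and the bound $|\sigma_{ij}|\leq8$ show that the left-hand side is at most $17$. Summing over the arcs of $T$ gives $|h(T)|\leq51$.

Fix $o\in W$, and put $g_o:=0$ and $g_i:=h_{oi}$ for $i\neq o$. For an ordinary arc $ij$ that avoids $o$,
$$
|(h-\nabla g)_{ij}|=|h(o,i,j)-\sigma_{oj}|\leq59.
$$
Moreover, $(h-\nabla g)_{oi}=0$ and $(h-\nabla g)_{io}=\sigma_{oi}$. After subtracting $\nabla g$, we have $|h_e|\leq59$ on all ordinary arcs.

\smallskip
\noindent\emph{Step 3: arcs inside $U$.}
Let $ij$ be an arc in $U$. If $\omega_{ij}=-2$, choose $r\in W$ with $j\to r\to i$. If $\omega_{ij}=1$, choose $r\in W$ with $i,j\to r$. In both cases $(i,j,r)$ is null, and therefore
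$$
|h_{ij}|\leq1+2\cdot59=119.
$$
Only the sides of the pentagons remain. In each pentagon, $h_{x_q}+h_{x_{q+1}}=h(\Delta_q)-h_{y_q}$. Since five is odd,
$$
2h_{x_q}=\sum_{k=0}^4(-1)^k\bigl(h(\Delta_{q+k})-h_{y_{q+k}}\bigr).
$$
If $|h_{e_{t-1}}|\leq500$, every side of the pentagon number $t$, including $e_t$, satisfies
$$
|h_{x_q}|\leq\tfrac12(5+4\cdot119+500)\leq500.
$$
Since $|h_{e_0}|\leq119$, induction on $t$ proves (c).
\end{proof}

\subsection{A basis of null triangles}

Put $N:=n^2-2n$. Rigidity yields $N$ null triangles whose weights can be adjusted independently and at a bounded cost.

\begin{lemma}
\label{lem:basis}
There are null triangles $T_1,\ldots,T_N$ and weights $h^1,\ldots,h^N$ such that $h^s(T_{s'})=\indic_{\{s=s'\}}$ and
\begin{equation}
\label{eq:norm}
\Bigl\|\sum_{s=1}^N\gamma_sh^s\Bigr\|\leq n^3\max_s|\gamma_s|
\qquad(\gamma\in\R^N).
\end{equation}
Moreover, the numbers $\alpha_s:=h^s(C_0)$ satisfy
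\begin{equation}
\label{eq:balance}
\Bigl|\sum_{s:\,j\in T_s}\alpha_s-\indic_{\{j\in C_0\}}\Bigr|\leq3n^{-7}
\qquad(j\in\Ind_n).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the space spanned by $\omega$ and the gradients. It has dimension $n$, by Proposition~\ref{prop:weight}(a). If $h$ vanishes on all null triangles, then every multiple of $h$ is within distance $500$ of $\mathcal K$, so $h\in\mathcal K$. Hence the linear forms $h\mapsto h(T)$, with $T$ null, have common kernel $\mathcal K$. They span a space of dimension $n(n-1)-n=N$.

Fix coordinates on this space, and choose null triangles $T_1,\ldots,T_N$ whose forms have a determinant of maximal absolute value. By Cramer's rule, the form of any null triangle is a combination of these $N$ forms with coefficients in $[-1,1]$. Take $h^s$ with $h^s(T_{s'})=\indic_{\{s=s'\}}$. Then $|h^s(T)|\leq1$ for every null $T$. After subtracting an element of $\mathcal K$, we have $\|h^s\|\leq500$. Since $500N\leq n^3$, this proves \eqref{eq:norm}.

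Fix $j$, and let $f$ be the weight equal to $1$ on the arcs leaving $j$ and to $0$ elsewhere. Then $f(C)=\indic_{\{j\in C\}}$ for every cycle $C$. The weight $f-\sum_{s:\,j\in T_s}h^s$ vanishes on $T_1,\ldots,T_N$, so it equals $c\,\omega+\nabla g$ for some $c$ and $g$. Evaluation on a cycle of length two gives $|c|\leq1+2n^3\leq3n^3$. Evaluation on $C_0$ shows that the left-hand side of \eqref{eq:balance} equals $|c|\eta\leq3n^{-7}$.
\end{proof}

\section{Prescribing the maximal number of values}
\label{sec:prescribing}

Let $\Lambda$ be a set of $n^2-n+1=n+1+N$ real numbers. Write its elements as
$$
d_n<\cdots<d_1<\mu_0<\mu_1<\cdots<\mu_N.
$$
The value $d_i$ will be produced by $\{i\}$, the value $\mu_0$ by $J_0$, and the value $\mu_s$, for $s\geq1$, by the vertex set of $T_s$.

\subsection{Assignment of the values}

The numbering of the triangles matters. By \eqref{eq:balance} with $j=1$, some triangle $T_s$ containing $1$ has $\alpha_s\geq1/(2n^2)$. Renumber the triangles so that this one comes last and those with $\alpha_s\leq0$ come first. Then, for some $r$ with $0\leq r<N$,
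\begin{equation}
\label{eq:order}
\alpha_s\leq0\ \ (1\leq s\leq r),
\qquad
\alpha_s>0\ \ (s>r),
\qquad
1\in T_N,
\qquad
\alpha_N\geq\frac1{2n^2}.
\end{equation}
Define
$$
\varphi_j(\mu):=\log\frac{\mu-d_j}{\mu_0-d_j},
\qquad
L:=\varphi_1(\mu_N),
\qquad
\beta_s:=\sum_{j\in T_s}\varphi_j(\mu_s).
$$
Each $\varphi_j$ is increasing. Since $d_1$ is the largest of the $d_j$, we have $0\leq\varphi_j\leq L$ on $[\mu_0,\mu_N]$, and hence $0\leq\beta_s\leq3L$. The number $L$ measures the spread of the data, and it may be arbitrarily small or large.

The numbering \eqref{eq:order} gives a lower bound that is linear in $L$.

\begin{lemma}
\label{lem:assignment}
One has
$$
\sum_{s=1}^N\alpha_s\beta_s\geq\frac L{4n^2}.
$$
\end{lemma}

\begin{proof}
Write
$$
\sum_s\alpha_s\beta_s
=
\sum_j\sum_{s:\,j\in T_s}\alpha_s\bigl(\varphi_j(\mu_s)-\varphi_j(\mu_r)\bigr)
+
\sum_j\varphi_j(\mu_r)\sum_{s:\,j\in T_s}\alpha_s.
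$$
By \eqref{eq:order}, all terms of the first double sum are nonnegative, and the term with $j=1$, $s=N$ is at least $(L-\varphi_1(\mu_r))/(2n^2)$. By \eqref{eq:balance}, the second sum is at least $\varphi_1(\mu_r)-3n^{-6}L$. The total is at least $L/(2n^2)-3n^{-6}L\geq L/(4n^2)$.
\end{proof}

\subsection{Solution of the equations}

We use the Poincar\'e-Miranda theorem \cite{Kulpa1997} in the following form. Let $F_0,\ldots,F_N$ be continuous real functions on a box $\prod_{s=0}^N[a_s,b_s]$. Suppose that, for each $s$, we have $F_s\leq0$ when the coordinate of index $s$ equals $a_s$, and $F_s\geq0$ when it equals $b_s$. Then the functions have a common zero.

The next proposition gives the required matrix.

\begin{proposition}
\label{prop:realization}
There is a matrix $A\in\R^{n\times n}$ with positive off-diagonal entries and diagonal $d_1,\ldots,d_n$ such that
$$
\rho_{J_0}(A)=\mu_0,
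\qquad
\rho_{T_s}(A)=\mu_s\quad(1\leq s\leq N).
$$
\end{proposition}

\begin{proof}
Put
$$
\delta:=n^{-10},
\qquad
R:=n^3(3L+\delta),
\qquad
\theta_0:=3R+n\leq9n^3L+2n.
$$
For $\theta\geq\theta_0$ and $\xi\in[-\delta,0]^N$, define the weight
$$
w:=\theta\omega+\sum_{s=1}^N(\beta_s+\xi_s)h^s
$$
and the matrix $A=A(\theta,\xi)$ with
$$
a_{ii}:=d_i,
\qquad
a_{ij}:=(\mu_0-d_i)\exp(w_{ij})\quad(i\neq j).
$$
By \eqref{eq:norm}, we have $\|w-\theta\omega\|\leq R$. For every cycle $C$ and every $\mu\geq\mu_0$,
\begin{equation}
\label{eq:gain}
\log\pi_C(\mu)=w(C)-\sum_{j\in C}\varphi_j(\mu)\leq w(C),
\end{equation}
with equality at $\mu=\mu_0$. We check the boundary conditions for
$$
F_0:=\mu_0-\rho_{J_0}(A),
\qquad
F_s:=\rho_{T_s}(A)-\mu_s\quad(1\leq s\leq N).
$$

\smallskip
\noindent\emph{The faces $\xi_s=0$ and $\xi_s=-\delta$.}
Since $w(T_s)=\beta_s+\xi_s$, formula \eqref{eq:gain} gives
$$
\pi_{T_s}(\mu_s)=\exp(\xi_s).
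$$
If $\xi_s=0$, then $F_s\geq0$ by Lemma~\ref{lem:cycle-test}(ii). The vertex set of $T_s$ carries four other cycles: three of length two, and the reversed triangle. The two triangles together have the same arcs as the three cycles of length two. By Proposition~\ref{prop:weight}(a), each of the four other cycles therefore has $\omega(C)\leq-1$, and so $w(C)\leq-\theta+3R\leq-n$. If $\xi_s=-\delta$, the sum of the five gains at $\mu_s$ is at most
$$
\exp(-\delta)+4\exp(-n)\leq1-\tfrac12n^{-10}+4\exp(-n)<1.
$$
Hence $F_s<0$ by Lemma~\ref{lem:cycle-test}(i).

\smallskip
\noindent\emph{The face $\theta=\theta_0$.}
Here $\eta\theta_0\leq9n^{-7}L+2n^{-9}$. Suppose first that $L\leq n^{-4}$. For $C\in\{C_0,C_0'\}$,
$$
w(C)\geq-\eta\theta_0-4R\geq-3n^{-9}-12n^{-1}-4n^{-7}>-\log2.
$$
These two cycles have a common vertex, and their gains at $\mu_0$ have sum greater than $1$.

Suppose next that $L>n^{-4}$. Lemma~\ref{lem:assignment} and \eqref{eq:norm} give
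$$
w(C_0)
\geq-\eta\theta_0+\frac L{4n^2}-4n^3\delta
\geq\frac L{8n^2}-5n^{-7}
>0.
$$
Now the gain of $C_0$ alone exceeds $1$. In both cases, $F_0\leq0$ by Lemma~\ref{lem:cycle-test}(ii).

\smallskip
\noindent\emph{The face $\theta=\theta_1$.}
Every cycle $C$ in $J_0$ has $\omega(C)<0$ and $w(C)\leq\theta\omega(C)+5R$. Its gain at $\mu_0$ tends to zero as $\theta\to\infty$, uniformly in $\xi$. By Lemma~\ref{lem:cycle-test}(i), there is $\theta_1>\theta_0$ such that $F_0>0$ whenever $\theta=\theta_1$.

\smallskip
The Poincar\'e-Miranda theorem on $[\theta_0,\theta_1]\times[-\delta,0]^N$ now gives a common zero of $F_0,\ldots,F_N$.
\end{proof}

\section{Prescribing the whole spectrum}
\label{sec:whole}

In a matrix with positive off-diagonal entries, every support produces a value. We remove the unwanted values with three additional coordinates. Each value that survives strictly inside a given interval acquires a companion, in agreement with the parity theorem, and we prescribe the companions as well. In this section, $n\geq1$ is arbitrary.

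\subsection{Three additional coordinates}

Let $B\in\R^{m\times m}$ have zero diagonal and positive off-diagonal entries. For $0<\tau<1$, $\varepsilon>0$ and $\kappa\geq0$, put
\begin{equation}
\label{eq:bordered}
A:=
\begin{pmatrix}
B&0&0&\varepsilon\one\\
-\one^\top&2&0&\kappa\\
0&-1&2&\kappa\\
-\one^\top&3-\tau&\tau-2&0
\end{pmatrix}
\in\R^{(m+3)\times(m+3)}.
\end{equation}
We write vectors as $(x,y_1,y_2,z)$ with $x\in\R^m$. For a support $J\subseteq\Ind_m$, set
$$
J':=J\cup\{m+1,m+2\},
\qquad
J'':=J'\cup\{m+3\},
$$
$$
\chi_J(\lambda):=\det(\lambda\Id-B_J),
\qquad
P_J(\lambda):=\varepsilon\,\one^\top\adj(\lambda\Id-B_J)\one,
$$
$$
Q_J(\lambda):=\lambda(2-\lambda)^2\chi_J(\lambda)-(\lambda-\tau)(1-\lambda)P_J(\lambda).
$$

When $\kappa=0$, all productions of $A$ can be read from these polynomials.

\begin{lemma}
\label{lem:filter}
Let $\kappa=0$. The characteristic polynomials of $A_{J'}$ and $A_{J''}$ are $(2-\lambda)^2\chi_J(\lambda)$ and $Q_J(\lambda)$. The productions of $A$ are exactly the following.
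\begin{enumerate}[label=\textup{(\roman*)}]
\item The support $\{m+3\}$ produces $0$.
\item The support $J'$ produces $\rho_J(B)$ if $\tau\leq\rho_J(B)\leq1$. This production is regular if both inequalities are strict.
\item The support $J''$ produces every root $\lambda$ of $Q_J$ with $\max\{\tau,\rho_J(B)\}<\lambda<1$. This production is regular if the root is simple.
\end{enumerate}
\end{lemma}

\begin{proof}
Put
$$
\psi(\lambda):=-1+\frac{3-\tau}{2-\lambda}-\frac{2-\tau}{(2-\lambda)^2}
=\frac{(\lambda-\tau)(1-\lambda)}{(2-\lambda)^2}.
$$
The matrix $A_{J'}$ is block triangular, and the Schur complement of $\lambda\Id-A_{J'}$ in $\lambda\Id-A_{J''}$ is $\lambda-\psi(\lambda)P_J(\lambda)/\chi_J(\lambda)$. This gives the two characteristic polynomials.

Let $(x,y_1,y_2,z)$ be a Pareto eigenvector for $\lambda$, and put $S:=\one^\top x$. The last three rows give
$$
(2-\lambda)y_1\geq S,
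\qquad
(2-\lambda)y_2\geq y_1,
\qquad
-S+(3-\tau)y_1-(2-\tau)y_2\geq\lambda z.
$$
If $\lambda\geq2$, the first two inequalities force $S=y_1=0$, and the third forces $y_2=z=0$. Hence $\lambda<2$. The first inequality is an equality, by complementarity if $y_1>0$ and because $S\geq0$ if $y_1=0$. The same holds for the second. Therefore
\begin{equation}
\label{eq:filter}
y_1=\frac S{2-\lambda},
\qquad
y_2=\frac S{(2-\lambda)^2},
\qquad
\psi(\lambda)S\geq\lambda z,
\end{equation}
with equality in the last relation if $z>0$.

If $x=0$, we obtain (i). Otherwise, let $J:=\supp x$, so that
$$
(\lambda\Id-B_J)x_J=\varepsilon z\one.
$$
If $z=0$, then $\lambda=\rho_J(B)$ and $\psi(\lambda)\geq0$, which is (ii). If $z>0$, multiplication by a positive left eigenvector of $B_J$ gives $\lambda>\rho_J(B)\geq0$. Then $S=zP_J(\lambda)/\chi_J(\lambda)$, and \eqref{eq:filter} gives $\psi(\lambda)>0$ and $Q_J(\lambda)=0$. This is (iii).

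Conversely, (i) is clear. In (ii), take $z=0$ and a positive eigenvector $x_J$ of $B_J$. In (iii), take $z=1$ and $x_J=\varepsilon(\lambda\Id-B_J)^{-1}\one>0$. Defining $y_1,y_2$ by \eqref{eq:filter} gives the stated productions. Their slacks in $\Ind_m\setminus J$ are positive, and the remaining slack in (ii) is $\psi(\lambda)S$. The assertions on regularity follow.
\end{proof}

\subsection{The inner matrix}

Put $m:=n+2$ and $G:=5m$. An arc $ij$ in $\Ind_m$ is backward if $j<i$, short if $j=i+1$, and long if $j\geq i+2$. There are $\binom n2$ long arcs $ij$ with $i\geq2$. Let $\mathcal D$ be any set of such arcs, and define
$$
w_{ij}:=
\begin{cases}
-G&\text{if $ij$ is backward},\\
2j&\text{if $ij$ is short},\\
G-2i&\text{if }ij\in\mathcal D,\\
G-2i+1&\text{if $ij$ is long and }ij\notin\mathcal D.
\end{cases}
$$
All these integers are less than $G$. To each $e=ij\in\mathcal D$, attach the triple $T_e:=\{i-1,i,j\}$ and two parameters $f_e,g_e>0$. For $t>0$, define $\varepsilon:=t^G$ and
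$$
b_{ij}:=f_e\,t^{-w_{ij}},
\qquad
b_{j,i-1}:=g_e\,t^{G}
\qquad(e=ij\in\mathcal D).
$$
For all other arcs, put $b_{ij}:=t^{-w_{ij}}$.

Call a support $J\subseteq\Ind_m$ low if $|J|\leq2$ or if $J$ consists of three consecutive integers. Call it high if it is neither low nor one of the triples $T_e$. The next lemma describes the three classes as $t\to0$.

\begin{lemma}
\label{lem:inner}
If $J$ is high, then $\rho_J(B)\to\infty$ as $t\to0$, locally uniformly in $(f,g)$. If $J$ is not high, then $\chi_J$ and $P_J$ are polynomials in $(\lambda,t,f,g)$. At $t=0$, they are
$$
\chi_J=\lambda^{|J|},\quad P_J=0\qquad\text{if $J$ is low},
$$
$$
\chi_J=\lambda^3-f_eg_e,\quad P_J=f_e\qquad\text{if }J=T_e.
$$
\end{lemma}

\begin{proof}
The product of the entries of $B$ along a cycle $C$ is $t^{-w(C)}$ times a monomial in $(f,g)$. Every cycle of length two has negative weight. Let $i<j<k$. The triangle $(i,k,j)$ has two backward arcs, so its weight is negative. The weight $w_{ij}+w_{jk}-G$ of the triangle $(i,j,k)$ is given by the following table:
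$$
\begin{array}{cc|l}
ij&jk&w(i,j,k)\\
\hline
\text{long}&\text{long}&\text{at least }G-4m>0\\
\text{long}&\text{short}&\text{at least }2k-2i>0\\
\text{short}&\text{long}&0\text{ if }jk\in\mathcal D,\text{ and }1\text{ otherwise}\\
\text{short}&\text{short}&\text{at most }4m-G<0
\end{array}
$$
Thus every high triple carries a triangle of positive weight. The same is true of any support containing four indices $i_1<i_2<i_3<i_4$, because the first arc of $(i_1,i_3,i_4)$ is long. The first assertion follows from Lemma~\ref{lem:cycle-test}(ii).

In a support that is not high, all cycles have negative weight, except for the increasing triangle of $T_e$, whose product is $f_eg_e$. This gives the assertion on $\chi_J$. For $|J|\leq2$, the entries of $\adj(\lambda\Id-B_J)$ are among $1$, $\lambda$ and $b_{ij}$. For $|J|=3$, they have the forms
$$
\lambda^2-b_{ij}b_{ji},
\qquad
\lambda b_{ik}+b_{ij}b_{jk}.
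$$
Single arcs have weight less than $G$, and so do paths of two arcs of which one is backward. The increasing path $i<j<k$ has weight $G+w(i,j,k)$. After multiplication by $\varepsilon=t^G$, every term therefore contains a positive power of $t$, except for the increasing path of $T_e$, which contributes $f_e$.
\end{proof}

\subsection{Choice of the parameters}

Each triple $T_e$ now accounts for two prescribed values.

\begin{proposition}
\label{prop:exact}
Let $1\leq|\Lambda|\leq n^2-n+1$. There is a matrix of order $n+5$ with Pareto spectrum $\Lambda$. If $|\Lambda|$ is odd, it can be chosen nondegenerate.
\end{proposition}

\begin{proof}
Put $p:=|\Lambda|$, and choose $\mathcal D$ with $|\mathcal D|=\lfloor p/2\rfloor\leq\binom n2$. The matrix \eqref{eq:bordered} has order $m+3=n+5$.

\smallskip
\noindent\emph{Odd cardinality.}
After an increasing affine change, we may assume that $\min\Lambda=0$ and $\max\Lambda<1$. Choose $\tau\in(0,1)$ below all positive elements of $\Lambda$. Group these elements into pairs $\mu_e<\nu_e$, indexed by $e\in\mathcal D$, and consider the system
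\begin{equation}
\label{eq:system}
\chi_{T_e}(\mu_e)=0,
\qquad
Q_{T_e}(\nu_e)=0
\qquad(e\in\mathcal D).
\end{equation}
By Lemma~\ref{lem:inner}, it is polynomial in $(t,f,g)$. At $t=0$, it splits into the pairs of equations
$$
\mu_e^3-f_eg_e=0,
\qquad
\nu_e(2-\nu_e)^2(\nu_e^3-f_eg_e)-(\nu_e-\tau)(1-\nu_e)f_e=0.
$$
Each pair has a solution with $f_e,g_e>0$. In the coordinates $(f_eg_e,f_e)$, its Jacobian matrix is triangular and invertible. The implicit function theorem gives a positive solution $(f(t),g(t))$ of \eqref{eq:system} for small $t\geq0$. It is continuous in $t$, and the Jacobian matrix with respect to $(f,g)$ remains invertible.

Take $\kappa=0$ and $t>0$ small, and apply Lemma~\ref{lem:filter}. If $J$ is high, then $\rho_J(B)>1$. If $J$ is low, then $\rho_J(B)<\tau$, and $Q_J$ has no root in $[\tau,1]$ because it is close to $\lambda^{|J|+1}(2-\lambda)^2$. In both cases, $J'$ and $J''$ produce nothing.

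Let $J=T_e$. The polynomial $\chi_J$ is close to $\lambda^3-\mu_e^3$, so it has only one real root. By \eqref{eq:system}, $\rho_J(B)=\mu_e$, and $J'$ regularly produces $\mu_e$. At $t=0$, the polynomial $Q_J$ is negative at $\mu_e$ and positive at $1$. Its roots in $(\mu_e,1)$ are the solutions of
$$
\frac{\lambda-\tau}{\lambda-\mu_e}\cdot
\frac{1-\lambda}{(2-\lambda)^2}\cdot
\frac{f_e(0)}{\lambda(\lambda^2+\lambda\mu_e+\mu_e^2)}=1.
$$
On this interval, each of the three factors is positive and has a negative derivative. Hence $Q_J$ has exactly one root in $[\mu_e,1]$, and this root is simple and interior. This remains true for small $t>0$, and the root is $\nu_e$ by \eqref{eq:system}. Thus $J''$ produces only $\nu_e$, and it does so regularly.

Fix such a $t$, and call the resulting matrix $A_0$. We have $\Pi(A_0)=\Lambda$, and every value has a unique production. Only the production of $0$ is not regular, because two of its slacks vanish.

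\smallskip
\noindent\emph{Nondegeneracy.}
For $\kappa\geq0$, replace the second equation in \eqref{eq:system} by
$$
\det\bigl(\nu_e\Id-A_{T_e''}\bigr)=0.
$$
At $\kappa=0$, this is the same system. A second application of the implicit function theorem gives solutions $(f,g)$ for small $\kappa>0$, and matrices $A_\kappa$ tending to $A_0$. The normalized Pareto eigenpairs of $A_\kappa$ are bounded, and as $\kappa\to0$ they accumulate only at those of $A_0$.

By Lemma~\ref{lem:stability}, there is exactly one of them near each of the $p-1$ regular eigenpairs of $A_0$. It is regular and has the same support. Its value is unchanged, since $\mu_e$ and $\nu_e$ are still eigenvalues of the corresponding principal submatrices and were simple at $\kappa=0$.

Consider finally an eigenpair of $A_\kappa$ with $\lambda$ near $0$ and $(x,y_1,y_2,z)$ near $(0,0,0,1)$. If $x_i>0$, complementarity gives $\lambda x_i\geq\varepsilon z$, which is impossible near this point. Hence $x=0$. The slack $(2-\lambda)y_1+\kappa z$ is then positive, so $y_1=0$, and in the same way $y_2=0$. The eigenpair is therefore the production of $0$ by $\{m+3\}$. Its slack $(\varepsilon\one,\kappa,\kappa)$ is now positive. For small $\kappa>0$, the matrix $A_\kappa$ is nondegenerate and $\Pi(A_\kappa)=\Lambda$.

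\smallskip
\noindent\emph{Even cardinality.}
Normalize so that $\min\Lambda=0$ and $\max\Lambda=1$, choose $\tau$ as before, and take $\kappa=0$. Fix $e^*\in\mathcal D$, and group the elements of $\Lambda\setminus\{0,1\}$ into pairs indexed by $\mathcal D\setminus\{e^*\}$. For $e^*$, replace the two equations in \eqref{eq:system} by
$$
\chi_{T_{e^*}}(1)=0,
\qquad
f_{e^*}=1.
$$
The implicit function theorem applies as before, and $\rho_{T_{e^*}}(B)=1$ for small $t>0$. By Lemma~\ref{lem:filter}, the support $T_{e^*}'$ produces $1$, while $T_{e^*}''$ produces nothing. The analysis of all other supports is unchanged, so $\Pi(A)=\Lambda$.
\end{proof}

\section{Proof of the main theorems}
\label{sec:proofs}

It remains to combine the constructions with the upper bound and the parity theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $n\geq2000$ and $|\Lambda|=n^2-n+1$. Proposition~\ref{prop:realization} gives a matrix $A$ with positive off-diagonal entries such that every element of $\Lambda$ has the form $\rho_J(A)$. Hence $\Lambda\subseteq\Pi(A)$, which proves (i).

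The tuples in $\R^{n^2-n+2}$ that are algebraically dependent over $\Q$ lie in countably many algebraic hypersurfaces, so they form a set of Lebesgue measure zero. Proposition~\ref{prop:upper} excludes all other tuples. This proves (ii), and therefore $\cinv_n=n^2-n+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Proposition~\ref{prop:exact} gives the matrix, and gives a nondegenerate one when $|\Lambda|$ is odd. Conversely, the Pareto spectrum of a nondegenerate matrix has odd cardinality by \cite[Theorem~3.2]{Adly2026}.
\end{proof}

\section{Conclusion and outlook}
\label{sec:conclusion}

For $n\geq2000$, the number of independent principal minors is the only limit on the number of Pareto eigenvalues that can be freely prescribed in order $n$:
$$
\cinv_n=n^2-n+1.
$$
All prescribed values can be produced regularly, by the singletons, by $n^2-2n$ triples, and by one support of size five. We also showed that a finite set is the Pareto spectrum of a nondegenerate matrix exactly when its cardinality $p$ is odd, and that order $\sqrt p+O(1)$ is always sufficient and in general necessary.

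Two questions remain open. First, the formula for $\cinv_n$ holds for $n\leq3$ and for $n\geq2000$, but we have not proved it in the intermediate orders. The threshold comes from Lemma~\ref{lem:tournament} and has not been optimized. For all $n\geq6$, Theorem~\ref{thm:exact} and Proposition~\ref{prop:upper} give
$$
n^2-11n+31\leq\cinv_n\leq n^2-n+1.
$$
Second, we do not know whether the order $n+5$ in Theorem~\ref{thm:exact} can be lowered to $n$. Since $n^2-n+1$ is always odd, the parity theorem does not exclude this.

\begin{thebibliography}{99}

\bibitem{Adly2026}
S.~Adly,
The maximum number of Pareto eigenvalues of a real matrix of order four is 23,
arXiv:2607.29580, 2026.

\bibitem{AdlyLe2023}
S.~Adly and M.~H.~Le,
Solving inverse Pareto eigenvalue problems,
\emph{Optim. Lett.} 17 (2023).

\bibitem{AkianBapatGaubert1998}
M.~Akian, R.~Bapat and S.~Gaubert,
Asymptotics of the Perron eigenvalue and eigenvector using max-algebra,
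\emph{C. R. Acad. Sci. Paris S\'er. I Math.} 327 (1998), 927--932.

\bibitem{BaillonSeeger2020}
J.-B.~Baillon and A.~Seeger,
New results on Pareto spectra,
\emph{Linear Algebra Appl.} 588 (2020), 338--363.

\bibitem{BaillonSeeger2021}
J.-B.~Baillon and A.~Seeger,
On the maximal number of Pareto eigenvalues in a matrix of given order,
\emph{Linear Multilinear Algebra} 69 (2021).

\bibitem{Erdos1963}
P.~Erd\H{o}s,
On a problem in graph theory,
\emph{Math. Gaz.} 47 (1963), 220--223.

\bibitem{GajardoSeeger2012}
P.~Gajardo and A.~Seeger,
Reconstructing a matrix from a partial sampling of Pareto eigenvalues,
\emph{Comput. Optim. Appl.} 51 (2012), 1119--1135.

\bibitem{GajardoSeeger2013}
P.~Gajardo and A.~Seeger,
Solving inverse cone-constrained eigenvalue problems,
\emph{Numer. Math.} 123 (2013), 309--331.

\bibitem{HornJohnson2013}
R.~A.~Horn and C.~R.~Johnson,
\emph{Matrix Analysis}, second edition,
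Cambridge University Press, 2013.

\bibitem{Kulpa1997}
W.~Kulpa,
The Poincar\'e-Miranda theorem,
\emph{Amer. Math. Monthly} 104 (1997), 545--550.

\bibitem{Seeger1999}
A.~Seeger,
Eigenvalue analysis of equilibrium processes defined by linear complementarity conditions,
\emph{Linear Algebra Appl.} 292 (1999), 1--14.

\bibitem{SeegerVicente2011}
A.~Seeger and J.~Vicente-P\'erez,
On cardinality of Pareto spectra,
\emph{Electron. J. Linear Algebra} 22 (2011), 758--766.

\bibitem{Stouffer1924}
E.~B.~Stouffer,
On the independence of principal minors of determinants,
\emph{Trans. Amer. Math. Soc.} 26 (1924), 356--368.

\end{thebibliography}

\end{document}
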